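\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}

\def\R{\mathbf{R}}
\def\1{\mathbf{1}}
\def\ep{\epsilon}
\def\de{\delta}
\newcommand{\la}{\lambda}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\FF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}

\begin{document}
\title{The influence of one player on a metastable population\\ and long-run equilibria of mean-field games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study large finite-state games with average payoff in which the jump rates depend on the population and each
player's control depends on her own state. The rates are smooth and irreducible, and the kinetic equation is
gradient-like with hyperbolic rest points. Reversibility is not assumed. We prove that one player multiplies the
stationary weight of each stable rest point by a bounded factor, and we identify the limits of this factor as averages
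of Feynman--Kac integrals along the most likely transition paths. This yields a consistency condition for the limits of
symmetric approximate Nash equilibria. It is the stationary mean-field-game condition if the Freidlin--Wentzell
potential has one minimizer, and it has an additional term otherwise. In the latter case it is also sufficient if the
paths are unique and the minimizers coexist transversally. We also decide which stationary solutions of the
Kolokoltsov--Malafeyev model of corruption are approximate Nash equilibria.
\end{abstract}

\section{Introduction}

Mean-field games (MFG) were introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC} as
limits of games with many players. For long-run average payoffs, the passage to the limit is justified in \cite{LL},
\cite{Fel}, \cite{ABC}. There each player uses a control depending on her own state, and the players interact only
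through their payoffs, so that their states evolve independently. Cohen and Zell \cite{CZ} construct approximate Nash
equilibria for finite-state games with interaction in the payoffs. Tangpi and Zhang \cite{TZ} prove convergence of
open-loop equilibria under displacement monotonicity. Cardaliaguet and Rainer \cite{CR} show that convergence fails if
the players can remember and punish deviations. Finite horizons and discounted payoffs on finite state spaces are
treated in \cite{BHK}, \cite{DGG}, and \cite{YGH} shows that the approximation can be very slow when the dynamics
depends strongly on the population.

In the model of corruption of Kolokoltsov and Malafeyev \cite{KM} the agents are also moved by their peers:
corruption is contagious, and honest agents help to expose it. The population then follows a nonlinear equation even
when all controls are frozen. These authors found stationary MFG solutions explicitly and studied their stability.
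They asked whether the solutions are approximate Nash equilibria of the finite game, and observed that this is the
MFG form of the problem of interchanging the limits $N\to\infty$ and $t\to\infty$ in evolutionary games.

Without optimizing agents, that problem is well understood. The population concentrates on those stable rest points,
or {\it phases}, that minimize the Freidlin--Wentzell potential $W$. See \cite{FW} for the general theory, \cite{FY},
\cite{BiS} for evolutionary games and \cite{BoS}, \cite{YS} for mean-field jump processes. This theory gives the
weights of the phases up to factors $e^{o(N)}$. A Nash equilibrium needs more, because one has to know how the weights
respond to one agent, and this response is a factor of order one. Sharp asymptotics of the weights are delicate
without reversibility, see \cite{MS}, \cite{BR}, and cycles such as honest--corrupt--dismissed--honest are not
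reversible.

Here we compute the response to one agent without computing the weights. We consider general finite-state models with
smooth irreducible rates, whose kinetic equation has hyperbolic rest points and a strict Lyapunov function. An agent
who uses a control $v$ against a crowd using $u$ multiplies the weight of phase $k$ by a bounded factor. Its limits
$Z_k(v)$ are averages of explicit Feynman--Kac integrals along the cheapest transition paths. At interior controls
where the potential $W_k$ is differentiable,
\[
\nabla_v\log Z_k(v)\big|_{v=u}=-\nabla W_k(u).
\]
From this we derive the consistency condition satisfied by the limits of symmetric approximate equilibria in own-state
controls. If one phase minimizes $W$, it is the usual MFG condition at that phase, and it is necessary and sufficient.
If several phases do, each agent must also take into account her effect on their weights. The resulting condition is
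again necessary, and it is sufficient when the transition paths are unique and the coexistence is transversal. The
model of \cite{KM} has an absorbing state and needs a separate argument, by which we answer the question raised there.

The closest precursor of our formula that we know is in physics. Billings, Dykman and Schwartz \cite{BDS} argue by path
integrals that a weak external noise multiplies a switching rate by its generating functional, evaluated along the
optimal path. The idea that a tipping point can change individual incentives is familiar in environmental economics
\cite{Bar}, \cite{WZ}. In static models with independent noise, by contrast, few players can be pivotal \cite{AS}.

Section 2 describes the model and Section 3 states the results, whose scope is discussed in Section 4. The proofs
occupy the last four sections.

\section{The model and the questions}

There are $N+1$ agents with states in a finite set $S$. The possible jumps are the arcs $a=(a^-,a^+)$ of a strongly
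connected directed graph on $S$. Let $\Sigma$ be the simplex of distributions on $S$, let $e_i$ be its vertices, and put
$\ell_a=e_{a^+}-e_{a^-}$. A {\it control} is a point $u=(u_i)$ of $U=\prod_{i\in S}U_i$, where the $U_i$ are compact convex
subsets of Euclidean spaces. Interiors and gradients are taken relative to the affine hulls of $\Sigma$ and $U$.

Let $x$ be the distribution of all agents. An agent in state $i$ using $u$ earns $w_i(x,u)$ per unit of time, and she
jumps along each arc $a$ with $a^-=i$ at a rate $q_a(x,u)>0$. These functions are smooth and depend on $u$ only through
$u_i$. If everybody uses $u$, the kinetic equation is
\begin{equation}
\label{kin}
\dot x=D(x,u)=\sum_a\beta_a(x,u)\ell_a,\qquad \beta_a(x,u)=x_{a^-}q_a(x,u).
\end{equation}
Let $Q(x,v)$ be the generator of an agent who uses $v$ while $x$ is frozen, and let $\mu(x,v)$ be her long-run average
payoff. A {\it stationary MFG solution} is a pair $(z,u)$ with
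\[
D(z,u)=0,\qquad \mu(z,u)=\mu^*(z):=\max_{v\in U}\mu(z,v).
\]

In the finite game, agents $1,\dots,N$ form the {\it crowd}, with distribution $X$, and agent $0$ has state $\xi$. If the
crowd uses $u$ and agent $0$ uses $v$, then $(X,\xi)$ is an irreducible Markov chain. Let $J_N(v,u)$ be the stationary
mean payoff of agent $0$. A sequence $u_N\in U$ is an {\it approximate equilibrium} if
\[
\sup_{v\in U}J_N(v,u_N)-J_N(u_N,u_N)\to0.
\]
In some statements agent $0$ may use an {\it informed strategy}, that is, a control $v$ that is an arbitrary function of
$X$. She faces a finite Markov decision process, so strategies with memory cannot give her more \cite{Put}.

We shall assume the following about the limiting control $u$.

\medskip
(G) {\it Equation \eqref{kin} has finitely many rest points, all hyperbolic, and there is a smooth function $G_0$ on
$\Sigma$ such that $D\cdot\nabla G_0<0$ outside the rest points.}
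\medskip

The rest points are interior points of $\Sigma$, by irreducibility. Let $d(x)$ be the distance from $x$ to the nearest
one. The stable rest points $z_k$ are the {\it phases}. We shall see that (G) persists for controls near $u$. We fix small
neighborhoods $O_k$ of the phases (ellipsoids, specified in Step 5 of Section 5). When the crowd uses $u_N$ and agent $0$
uses $v$, the {\it weight} $\Pi_k^N(v)$ of phase $k$ is the stationary probability that $X\in O_k$.

Our aim is to find how $\Pi^N_k(v)$ depends on $v$, and then to find the limits of approximate equilibria. The answers
use the following objects, all computed for the control $u$.

A {\it trajectory} is a pair $\gamma=(x(t),j(t))$ with $x(t)\in\Sigma$ absolutely continuous, fluxes $j_a(t)\ge0$, and
$\dot x=\sum_aj_a\ell_a$. Its action is
\[
I(\gamma)=\int\sum_a\HH\big(j_a\,|\,\beta_a(x)\big)\,dt,\qquad \HH(j|\beta)=j\log\frac j\beta-j+\beta.
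\]
Let $V_{kl}$ be the infimum of the actions of trajectories that lead from $z_k$ to $z_l$ in finite time. The
Freidlin--Wentzell potential is
\begin{equation}
\label{W}
W_k(u)=\min_{\mathcal T}\sum_{(l\to m)\in\mathcal T}V_{lm},
\end{equation}
where $\mathcal T$ runs over the spanning trees on the set of phases with all arrows directed towards $k$. Let $K(u)$ be the
set of those $k$ that minimize $W_k(u)$.

A {\it passage} is a trajectory on the whole line with $\int(d(x)+|j-\beta(x)|)\,dt<\infty$. It tends to rest points as
$t\to\pm\infty$. An {\it optimal route} from $z_k$ to $z_l$ is a finite sequence of passages with matching ends that leads
from $z_k$ to $z_l$ and has total action $V_{kl}$. Our proof shows that optimal routes exist. For a passage $\gamma$ put
\[
g_a(x,i)=\nabla_x\log q_a(x,u)\cdot(e_i-x),\qquad
\psi_i(t)=\sum_a\big(j_a(t)-\beta_a(x(t))\big)\,g_a(x(t),i),
\]
\begin{equation}
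\label{FK}
Z(v;\gamma)=E\exp\int_{-\infty}^{\infty}\psi_{\xi_t}(t)\,dt,\qquad v\in U.
\end{equation}
Here $\xi_t$, $t\in\R$, is the Markov chain on $S$ with generator $Q(x(t),v)$. Its transition probabilities over unit time
are bounded below (the Doeblin condition). Hence it forgets its past exponentially fast, and its law is unique.

Finally, choose a minimizing tree in \eqref{W} and an optimal route for each of its arrows, and multiply the functions
$Z(\cdot\,;\gamma)$ over all passages of these routes. Let $\ZZ_k\subset C(U)$ be the set of all such products. Passages of
zero action contribute the factor $1$. So $\ZZ_k$ is a single function whenever the passages of positive action that occur
are unique up to time shifts.

\section{Results}

The first two theorems describe the influence of one agent, and the third applies them to equilibria.

\begin{theorem}
\label{th1}
Assume (G) at $u$, and let $u_N\to u$. There are numbers $\kappa_k^N=\exp\{-N(W_k(u)+o(1))\}$, independent of $v$,
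functions $Z_k^N$ and a constant $C$ with the following properties.

(i) Uniformly over all informed strategies $v$,
\begin{equation}
\label{weights}
\Pi_k^N(v)=(1+o(1))\,\frac{\kappa_k^NZ_k^N(v)}{\sum_l\kappa_l^NZ_l^N(v)},\qquad C^{-1}\le Z_k^N(v)\le C.
\end{equation}

(ii) Every subsequence has a further subsequence along which $Z_k^N$ converges uniformly on $U$. Every limit $Z_k$ belongs
to the closed convex hull of $\ZZ_k$. In particular, if $\ZZ_k$ is a single function, then $Z_k^N$ converges to it.
\end{theorem}

\begin{theorem}
\label{th2}
Every limit $Z_k$ in Theorem \ref{th1} satisfies $Z_k(u)=e^{-W_k(u)}$. If $u$ is an interior point of $U$ and $W_k$ is
differentiable at $u$, then $Z_k$ is differentiable at $u$ and
\[
\nabla\log Z_k(u)=-\nabla W_k(u).
\]
\end{theorem}

For a probability vector $p$ on the phases, write $\bar\mu=\sum_kp_k\mu(z_k,u)$.

\begin{theorem}
\label{th3}
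Assume (G) at $u$.

(i) Let $K(u)=\{k\}$. A sequence $u_N\to u$ is an approximate equilibrium if and only if $(z_k,u)$ is a stationary MFG
solution. In this case the gain from informed deviations also tends to zero.

(ii) Let $u_N\to u$ be an approximate equilibrium, and let $\Pi_k^N(u_N)\to p_k$ for all $k$ along a subsequence. Then $p$ is
a probability vector on $K(u)$, and for some $Z_k$ in the closed convex hulls of the $\ZZ_k$,
\begin{equation}
\label{cons}
\sum_{k}p_kZ_k(v)\,\big[\mu(z_k,v)-\bar\mu\big]\le0\qquad\mbox{for all }v\in U.
\end{equation}
If $u$ is interior and the $W_k$, $k\in K(u)$, are differentiable at $u$, then
\begin{equation}
\label{foc}
\sum_{k\in K(u)}p_k\nabla_v\mu(z_k,u)=\sum_{k\in K(u)}p_k\big[\mu(z_k,u)-\bar\mu\big]\nabla W_k(u).
\end{equation}

(iii) Conversely, let $u$ be interior. Suppose that for $k\in K(u)$ the set $\ZZ_k$ is a single function $Z_k$, and that the
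$W_k$ are differentiable at $u$ with affinely independent gradients. Then for every probability vector $p$ on $K(u)$
satisfying \eqref{cons} there is an approximate equilibrium $u_N\to u$ with $\Pi_k^N(u_N)\to p_k$.
\end{theorem}

\begin{remark}
An agent who took the weights as given would set the left side of \eqref{foc} to zero. The right side is the price of
her influence. Its coefficients add up to zero. So, for affinely independent gradients, it vanishes only if all phases
with $p_k>0$ give the same payoff.
\end{remark}

\begin{remark}
With two states and two phases, $\ZZ_k$ is always a single function. Indeed,
$\HH(j|\beta)\ge\theta j-\beta(e^\theta-1)$, with equality only for $j=\beta e^\theta$. Apply this to the two arcs $\pm$, with
$\theta=\pm\log(\beta_-/\beta_+)$ between the initial phase and the unstable rest point and with $\theta=0$ elsewhere. It
follows that an optimal route climbs with $j_\pm=\beta_\mp$ and then descends at no cost.
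\end{remark}

We turn to the model of \cite{KM}. An agent is honest ($H$), corrupt ($C$) or dismissed ($R$), and has controls
$u_H,u_C\in\{0,1\}$. The rates are
\[
R\to H:\ r,\quad H\to C:\ \la u_H+q_{inf}x_C,\quad C\to H:\ \la u_C,\quad C\to R:\ b+q_{soc}x_H.
\]
The payoffs in $R,H,C$ are $w_R$, $w_H$ and $w_C-f(b+q_{soc}x_H)$. We assume $\la,r,b,q_{soc}>0$, $f,q_{inf}\ge0$ and
$w_C>w_H>w_R\ge0$, and put
\[
\bar x=\frac1{q_{soc}}\left[\frac{r(w_C-w_H)}{w_H-w_R+rf}-b\right].
\]
The following is shown in \cite{KM}. The {\it corrupt control} $(u_H,u_C)=(1,0)$ has a unique rest point $x^*$. The {\it
honest control} $(0,1)$ has the rest point $e_H$. If $q_{inf}>q_{soc}+b+\la$, it has exactly one more, the stable point
$x^{**}$, with $x^{**}_H=(b+\la)/(q_{inf}-q_{soc})$ and $x_C^{**}>0$. The solution $\phi$ of the stationary HJB equation at a
frozen $x$ satisfies
\begin{equation}
\label{KMHJB}
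\begin{aligned}
&\mbox{sign}\,(\phi_C-\phi_H)=\mbox{sign}\,(\bar x-x_H),\\
&\mu^*(x)=w_H+\la(\phi_C-\phi_H)^++q_{inf}x_C(\phi_C-\phi_H).
\end{aligned}
\end{equation}
Thus the solutions of \cite{KM} are $x^*$, if $x_H^*\le\bar x$, and the honest rest points with $x_H\ge\bar x$. Put
$\hat x=x^{**}$ if this point exists, and $\hat x=e_H$ otherwise.

\begin{theorem}
\label{th4}
In this model the following holds for all initial states, whether the deviating agent is restricted to controls or may
use informed strategies.

(i) Under the corrupt control the stationary law of $X$ converges to the point mass at $x^*$. This control is an
approximate equilibrium if and only if $x^*_H\le\bar x$.

(ii) Under the honest control the population is absorbed at $e_H$. If one agent adopts the corrupt control, the
stationary law of $X$ converges to the point mass at $\hat x$. The honest control is an approximate equilibrium if and
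only if $\bar x\le\hat x_H$.
\end{theorem}

In particular, for $x_H^{**}<\bar x<1$ the all-honest MFG solution is not an approximate equilibrium. For
$\bar x\le x_H^{**}<1$ the honest control is one, but its long-run outcome is the unstable solution $e_H$ and not the stable
solution $x^{**}$.

\section{Discussion}

By Theorem \ref{th3}, local stability is not the right test for a stationary solution in a long-run game. With one
minimizing phase, the control must be optimal at that phase. Controls with several minimizing phases may look
exceptional. However, the coexistence of $m$ phases imposes $m-1$ equations on $u$ and frees $m-1$ weights. The system
formed by these equations and \eqref{foc} therefore has as many equations as unknowns.

A reversible example gives an independent check of \eqref{foc}. Take two states $H,C$, write $x=x_C$, and let the rates be
$ue^{sx}$ from $H$ to $C$ and $e^{s(1-x)}$ back, with $s=2\log3$ and $u\in[1/2,2]$. Let $w_H=-5x$ and $w_C=1-5x$. Every MFG
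solution has $u=2$. In the finite game, detailed balance shows that the probability of a configuration is proportional
to $\exp\{-s(N+1)x(1-x)\}$ times the product of the controls of the corrupt agents. At $u=1$ the phases $z_1=1/4$ and
$z_2=3/4$ coexist, with $W_2'-W_1'=-1/2$, and \eqref{foc} reads $p_1p_2=3/16$.

On the other hand, a change of $v$ only reweights the events $\xi=H$ and $\xi=C$. So $u$ is an exact Nash equilibrium if the
two conditional mean payoffs agree, that is, if $5\,\mbox{Var}\,x=Ex\,(1-Ex)$. For large $N$ the left side is the larger one
at $u=1$ and the smaller one at any fixed $u<1$. This gives exact equilibria $u_N\to1$, and in the limit the equation
becomes $p_1p_2=3/16$, as predicted.

Our results concern the regime in which $t\to\infty$ before $N\to\infty$, so that transitions between phases, which take
exponentially long, affect the payoff. They cover symmetric profiles of own-state controls. At coexistence we do not
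claim that the equilibria resist informed deviations. The bound in \eqref{weights} needs positive rates, as Theorem
\ref{th4}(ii) shows.

Two questions remain open. (i) What replaces \eqref{FK} when \eqref{kin} has limit cycles? (ii) When $\ZZ_k$ contains
several functions, which average is selected? Condition \eqref{foc} does not depend on the answer, but \eqref{cons} may.

\section{Proof of Theorem \ref{th1}}

We compare the true law $P^1$ of $Y=(X,\xi)$ with a law $P^0$ under which the crowd ignores agent $0$. Under $P^0$ the
crowd jumps along $a$ with intensity $N\beta_a(X)$, and the rates of agent $0$ are the true ones. Under $P^1$ the intensity
of the crowd is multiplied by
\begin{equation}
\label{ratio}
1+N^{-1}g_a(X,\xi)+O(N^{-2}).
\end{equation}
A law $P$, a generator $L$ or a stationary law $\pi$ without superscript means either of the two. The difficulty is that a
transition is exponentially unlikely and spends an unbounded time near rest points. Steps 1--4 show that these stays
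contribute little to $dP^1/dP^0$.

Constants $c,C>0$ do not depend on $N$, on the strategy $v$ or on the initial state, and $N$ is large. The rest points and
the functions $\beta,D,d,g$ refer to $u_N$ for the chain, and to $u$ for limiting trajectories. Closed balls are denoted
$B(z,\rho)$. Put
\[
\rho_*=N^{-1/2}\log N,\qquad B_k=B(z_k,\rho_*),\qquad B=\bigcup_kB_k.
\]
Let $\zeta$ be the first ring of an independent Poisson clock of rate one at which $X\in B$. Put $A_l=\{X_\zeta\in B_l\}$ and
$h_l(y)=P_y(A_l)$.

\medskip
{\bf Step 1. A Lyapunov function.} For each control near $u$ there is a smooth $G$, with uniformly bounded derivatives up
to order three, such that
\begin{equation}
\label{lyap}
|\nabla G|\le Cd,\qquad D\cdot\nabla G\le-cd^2,\qquad \sum_a\beta_a(z)\nabla^2G(z)[\ell_a,\ell_a]\le-c,
\end{equation}
the last inequality holding at every unstable rest point $z$. This is a variant of the energy functions of \cite{Mey}.

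Consider $u$ first. Take a smooth strictly increasing $\Theta$ whose derivatives all vanish at the values of $G_0$ at the
rest points. Let $G_1(x)=\int_0^1\Theta(G_0(x(t)))\,dt$, where $x(t)$ solves \eqref{kin} from $x$. Then $D\cdot\nabla G_1<0$
outside the rest points, and all derivatives of $G_1$ vanish at them. At a rest point $z$ with linearization $A$, split
$x-z=y^s+y^u$ into its stable and unstable parts and put
\[
G_z(x)=\int_0^\infty\big(|e^{tA}y^s|^2-\varkappa|e^{-tA}y^u|^2\big)dt.
\]
The derivative of $G_z$ along the linearized flow is $-|y^s|^2-\varkappa|y^u|^2$. The $\ell_a$ span the tangent space of
$\Sigma$, so for large $\varkappa$ the form $G_z$ has the last property in \eqref{lyap} if $z$ is unstable. Now take
$G=G_1+\ep\sum_z\chi_zG_z$, with cutoffs $\chi_z$ of small support equal to $1$ near $z$, and with $\ep$ small.

For a nearby control the rest points $z$ move to nearby hyperbolic rest points $z'$. Compose $G$ with
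$x\mapsto x+\sum_z\chi_z(x)(z-z')$. The new function $D\cdot\nabla G$ is $C^2$-close to the old one and vanishes with its
gradient at each $z'$. Hence \eqref{lyap} persists, and so does (G).

\medskip
{\bf Step 2. A Harnack inequality.} Let $z$ be a rest point. We have $\beta_a(z)>0$ and $\sum_a\beta_a(z)\ell_a=0$. So there
is $c_0>0$ such that, if $|x'-x|\le c_0t$, some constant flux
\begin{equation}
\label{flux}
j=\beta(z)+O(|x'-x|/t),\qquad \beta_a(z)/2\le j_a\le2\beta_a(z),
\end{equation}
moves $x$ to $x'$ in time $t$. Fix $\de_0\le c_0/4$ so small that the balls $B(z,8\de_0)$ are disjoint and interior to $\Sigma$.
Taking $t=1$ we see that, for $\rho\le2\de_0$,
\begin{equation}
\label{join}
\mbox{any two points of $B(z,\rho)$ are joined with action at most $C\rho^2$.}
\end{equation}

We claim that there is $s_N\in[1,2]$ such that
\begin{equation}
\label{connect}
P_y(Y_{s_N}=y')\ge e^{-CN\rho^2}
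\end{equation}
whenever $\rho\ge\rho_*$ and the states $y=(x,i)$, $y'=(x',i')$ have $x,x'\in B(z,\rho)$.

If $\rho>\de_0$, prescribe to each agent a path of at most $|S|$ arcs, so as to arrive at $y'$. For independent agents with
unit rates this event has probability at least $e^{-CN}$. On it, the density of $P$ with respect to their law is at least
$e^{-CN}$. This gives \eqref{connect}.

Let $\rho\le\de_0$. Suppose that the crowd is at $x''\in B(z,2\rho)$, that $1/N\le t\le1$ and that $|x'-x''|\le c_0t$. Replace
its intensities by $Nj_a$, with $j$ from \eqref{flux}, until it deviates from the uniform motion from $x''$ to $x'$ by more
than $C_0\sqrt{t/N}$. By Doob's inequality, for a suitable $C_0$ there is no such deviation up to time $t$ with probability
at least $1/2$ under the new law $P'$. Before the deviation $X\in B(z,3\rho)$. Hence the relative entropy of $P'$ with respect
to $P$ is at most $CNt(|x'-x''|/t+\rho)^2$. The entropy inequality
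$\log P(E)\ge-(\mbox{Ent}(P'|P)+\log2)/P'(E)$ gives
\[
P\big(|X_t-x'|\le C_0\sqrt{t/N}\big)\ge c\exp\{-CN(|x'-x''|^2/t+t\rho^2)\}.
\]
Apply this successively with $t=1,1/4,1/16,\dots$, as long as $Nt\ge1+4C_0^2/c_0^2$. At each stage after the first,
$|x'-x''|\le2C_0\sqrt{t/N}\le c_0t$. There are $O(\log N)$ stages, so with probability at least $N^{-C}e^{-CN\rho^2}$ the crowd
ends within $C/N$ of $x'$. A bounded number of prescribed jumps now leads to $y'$. The probability that exactly these
occur in a further time $1/N$ is at least $cN^{-|S|}$. Since $N\rho^2\ge\log^2N$, this proves \eqref{connect}.

The clock does not ring in $[0,2]$ with probability $e^{-2}$. Therefore, for $y,y'$ as in \eqref{connect},
\begin{equation}
\label{harnack}
h_l(y')\le e^{C_1N\rho^2}h_l(y).
\end{equation}
We use this as follows. Let $\sigma\le\sigma'$ be stopping times, and let $z$ and $\rho\ge\rho_*$ be known at time $\sigma$. Let
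$E\in\FF_{\sigma'}$ be an event on which $\sigma'<\zeta$ and $X_\sigma,X_{\sigma'}\in B(z,\rho)$. Then
\begin{equation}
\label{transfer}
P(E|\FF_\sigma)\le\ep\,e^{-C_1N\rho^2}\quad\Longrightarrow\quad P(E|A_l)\le\ep.
\end{equation}
Indeed, $P(E\cap A_l)$ is the mean of $\1_Eh_l(Y_{\sigma'})$. By \eqref{harnack} this is at most $\ep$ times the mean of
$\1_{\sigma<\zeta}h_l(Y_\sigma)$, and hence at most $\ep P(A_l)$.

\medskip
{\bf Step 3. The shape of a conditioned path.} Let $N\Phi_a(t)$ be the number of jumps of the crowd along $a$ up to time
$t$, and let $M_a(t)=\Phi_a(t)-\int_0^t\beta_a(X_s)\,ds$. For a small constant $\tau$, cut $[0,\zeta]$ into {\it blocks} at the
points $n\tau$, and put $\rho_n=\max(d(X_{n\tau}),\rho_*)$. We call the path $\omega=(X_t)_{t\le\zeta}$ {\it tame} if it has the
following two properties.

(T1) On the $n$th block, $|X_t-X_{n\tau}|\le\rho_n/2$ and $|M(t)-M(n\tau)|\le\rho_n$.

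(T2) At most $C_2\log^2N$ blocks have $\rho_n=\rho_*$. For each $m\ge0$, at most $C_2$ blocks have
$2^m\rho_*<\rho_n\le2^{m+1}\rho_*$.

We claim that for suitable $\tau$ and $C_2$, uniformly in $y$, $l$ and $v$,
\begin{equation}
\label{tame}
P_y(\omega\mbox{ is tame}\,|\,A_l)\to1.
\end{equation}

A jump of the crowd changes $NG$ by $O(d+1/N)$. Let $z$ be the rest point nearest to $X$. Taylor's formula, \eqref{ratio}
and \eqref{lyap} give, for $0<\vartheta\le1$,
\[
\frac{Le^{\vartheta NG}}{e^{\vartheta NG}}\le\vartheta\Big(-cNd^2+\frac12\sum_a\beta_a(z)\nabla^2G(z)[\ell_a,\ell_a]+Cd+\frac CN\Big)
+C\vartheta^2\Big(Nd^2+\frac1N\Big).
\]
Here $Cd\le cNd^2/2+O(1/N)$. If $z$ is unstable, the sum over $a$ is at most $-c$. If $z$ is stable, this sum is bounded, and
$Nd^2\ge\log^2N$ outside $B$. So for a small fixed $\vartheta$ the right side is at most $\1_B-c(1+Nd^2)$, with a new $c$. Hence
\[
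\1_{t<\zeta}\exp\Big\{\vartheta NG(X_t)+c\int_0^t(1+Nd(X_s)^2)\,ds\Big\}
\]
is a supermartingale.

Fix $z$ and $\rho=2^m\rho_*\le16$. Let $\sigma$ be the first visit to $B(z,\rho)$. Let $\sigma'$ be the first time $t\ge\sigma$ at
which $X_t\in B(z,\rho)$ and $\int_\sigma^t(1+Nd^2)\,ds\ge C_3N\rho^2$. The oscillation of $G$ on the ball is at most $C\rho^2$.
So for large $C_3$ optional stopping gives $P(\sigma'<\zeta|\FF_\sigma)\le e^{-(C_1+1)N\rho^2}$. Apply \eqref{transfer} and sum
over the $O(\log N)$ pairs $(z,\rho)$. With conditional probability tending to one, for all these pairs,
\begin{equation}
\label{loop}
\int(1+Nd(X_s)^2)\,ds\le C_3N\rho^2,
\end{equation}
the integral being taken between the first and the last visit to $B(z,\rho)$ before $\zeta$. Then the time spent in each
dyadic shell $\rho/2<d\le\rho$ is bounded, and $\zeta\le C\log^2N$.

Next, $dX=D(X)\,dt+\sum_a\ell_a\,dM_a$ and $|D|\le Cd$. Put $\sigma=n\tau$, and let $\sigma'$ be the first later time at which
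$|M(t)-M(\sigma)|\ge c_1\rho_n$. By Gronwall's lemma we can fix $c_1<1$ so that, for all small $\tau$, the inequalities (T1) hold
up to and including time $\min(\sigma',\sigma+\tau)$. The exponential martingales of the counts $N\Phi_a$ with parameters
$\pm\varkappa\rho_n$ give
\[
P(\sigma'\le\sigma+\tau\,|\,\FF_\sigma)\le C_\varkappa\exp\{-N\rho_n^2(c\varkappa-C_\varkappa\tau)\}.
\]
Choose $\varkappa$ and then $\tau$ so that $c\varkappa-C_\varkappa\tau\ge4C_1+1$. By \eqref{transfer} with radius $2\rho_n$,
property (T1) fails on a given block with conditional probability at most $Ce^{-\log^2N}$. Summing over
$n\le C\log^2N$ gives (T1).

Finally, assume (T1) and \eqref{loop}. A complete block with $\rho_*\le\rho/2<\rho_n\le\rho$ lies in a ball $B(z,2\rho)$ and
contributes at least $\tau N\rho^2/16$ to the corresponding integral. A complete block with $\rho_n=\rho_*$ lies in a ball
$B(z,2\rho_*)$ and contributes at least $\tau$. This gives (T2) and proves \eqref{tame}.

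By (T2), tame paths satisfy, for every $\de>0$,
\begin{equation}
\label{sum}
\sum_{n:\,\rho_n\le\de}\rho_n\le C\de+o(1),\qquad \sum_n\rho_n\le C.
\end{equation}

\medskip
{\bf Step 4. Change of measure.} Let $\Lambda_t$ be the density of $P^1$ with respect to $P^0$ up to time $t$. By
\eqref{ratio} and Girsanov's formula,
\begin{equation}
\label{girs}
\log\Lambda_t=\sum_a\int_0^tg_a(X_{s-},\xi_{s-})\,dM_a(s)+O\Big(\frac{t+|\Phi(t)|}N\Big).
\end{equation}
For a tame path and $t=\zeta$ the remainder is $o(1)$. By (T1) the variation of $X$ on a block is bounded. Integration by
parts then shows that the $n$th block contributes at most $C\rho_n(1+m_n)$ in absolute value, where $m_n$ is the number of
jumps of $\xi$ in that block.

Under $P^0$ and given $\omega$, the process $\xi$ is a time-inhomogeneous Markov chain with bounded rates. So the $m_n$ are
dominated by independent Poisson variables with a fixed mean. Thus, for every $\theta>0$ and every set $\mathcal N$ of blocks,
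\begin{equation}
\label{moment}
E^0\Big[\exp\Big\{\theta\sum_{n\in\mathcal N}\rho_n(1+m_n)\Big\}\,\Big|\,\omega\Big]\le\exp\Big\{C_\theta\sum_{n\in\mathcal N}\rho_n\Big\}.
\end{equation}
Let $F_N(v;\omega,i)=E^0[\Lambda_\zeta|\omega]$, where $\xi_0=i$. By \eqref{sum}, \eqref{moment} and Jensen's inequality,
$C^{-1}\le F_N\le C$ on tame paths. Using \eqref{tame} for $P^1$, we obtain
\begin{equation}
\label{hratio}
h_l^1(x,i)=(1+o(1))\,h_l^0(x)\,E_x^0\big[F_N(v;\omega,i)\1_{\rm tame}\,\big|\,A_l\big].
\end{equation}
By \eqref{tame} for $P^0$, the last factor lies between two positive constants.

\medskip
{\bf Step 5. The stationary law inside a phase.} We claim that, uniformly in $v$ and in the lattice points $x'\in B_k$,
\begin{equation}
\label{well}
\pi(B)\to1,\qquad \frac{\pi(B_k)}{\pi(O_k)}\to1,\qquad \frac{\pi^1(X=x'|B_k)}{\pi^0(X=x'|B_k)}\to1.
\end{equation}
Choose a Euclidean norm $\|\cdot\|$ in which the linearization at $z_k$ is strictly dissipative. Let $O_k$ be a small ball
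in this norm around the phase $z_k$ of $u$, and let $O_k'$ be the ball of twice the radius. We require that the $O_k'$ be
disjoint and interior to $\Sigma$, and that
\[
\langle D(x)-D(x'),x-x'\rangle\le-c\|x-x'\|^2\quad\mbox{on }O_k'
\]
for all controls near $u$. The same $O_k$ then serve for all controls close enough to $u$.

Let $T=\lceil\log^4N\rceil$, and start the crowd in $O_k$. On a unit interval, $X$ stays within any fixed distance of the
solution of \eqref{kin}, except with probability $e^{-cN}$. The time-one map sends $O_k$ into its interior. So, except with
probability $e^{-cN}$, the crowd stays in $O_k'$ up to time $T$ and $X_T\in O_k$. In $O_k'$ we have
$L\|X-z_k\|^2\le-c\|X-z_k\|^2+C/N$. By Chebyshev's inequality,
\begin{equation}
\label{relax}
P_y(X_t\in B_k)\to1\quad\mbox{uniformly in }T/2\le t\le T.
\end{equation}
By \eqref{tame}, the crowd reaches $B$ from any state by time $C\log^2N$ with probability tending to one. Hence $\pi(B)\to1$.
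Also, \eqref{relax} and \eqref{connect} give
\begin{equation}
\label{lower}
P_y(X_T=x')\ge e^{-C\log^2N}\qquad\mbox{if }X_0\in O_k,\ x'\in B_k.
\end{equation}

We now use a contracting coupling, in the spirit of \cite{BBL}. Let two crowds $X,X'$ evolve under $P^0$ and jump together
along $a$ with intensity $N\min(\beta_a(X),\beta_a(X'))$. While both are in $O_k'$, the difference $\Delta=N(X-X')$ satisfies
$L\|\Delta\|^2\le-c\|\Delta\|^2+C$. So after time $C\log N$, with probability at least $1/2$, either $\|\Delta\|\le C$ or one of
them has left $O_k'$. In the first case let them run independently for time $1/N$. They then coincide with probability at
least $c$. Repeating this, we see that the laws of $X_T$ from any two points of $O_k$ differ by at most $e^{-c\log^3N}$ in
total variation.

Moreover, \eqref{girs} and the exponential martingale inequality give $|\log\Lambda_T|\le N^{-1/4}$ outside an event of
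probability at most $\exp(-N^{1/3})$, under both laws. Both errors are negligible compared with \eqref{lower}. So there is
a function $\nu_N$, the same for both laws and for all starting states with $X_0\in O_k$, such that
$P_y(X_T=x')=(1+o(1))\nu_N(x')$ on $B_k$. By \eqref{relax}, $\nu_N(B_k)\to1$. By stationarity,
\[
P_\pi(X_0\notin O_k,\,X_T\in O_k)=P_\pi(X_0\in O_k,\,X_T\notin O_k)\le e^{-cN}\pi(O_k).
\]
Therefore $\pi(X=x')=(1+o(1))\nu_N(x')\pi(O_k)$, which proves \eqref{well}.

\medskip
{\bf Step 6. Conditioned paths converge to optimal routes.} Fix $k\ne l$ and work under $P^0$. Uniformly in $x\in B_k$,
\begin{equation}
\label{ldlower}
h_l^0(x)\ge e^{-N(V_{kl}+o(1))}.
\end{equation}
Here we use the lower bound of the large deviation principle of \cite[Theorem 3.3]{Kr}. It implies that, if $u_N\to u$ and
$X_0\to x(0)$, then
\[
\liminf N^{-1}\log P^0(|X_t-x(t)|<\de)\ge-I(\gamma)
\]
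for every trajectory $\gamma$ on $[0,t]$ and every $\de>0$. Apply this to a nearly optimal trajectory from $z_k$ to $z_l$. The
clock is silent on $[0,t]$ with probability $e^{-t}$. On $B_l$ we have $h_l\ge c/N$, since the clock may ring before the first
jump. So $h_l\ge e^{-CN\de^2}$ within distance $\de$ of $z_l$, by \eqref{harnack}. Letting $\de\to0$ gives \eqref{ldlower}.

For a bounded deterministic function $\theta=(\theta_a(t))$ put
\[
\mathcal I(\theta,\omega)=\sum_a\int_0^\zeta\big[\theta_a\,d\Phi_a-\beta_a(X)(e^{\theta_a}-1)\,dt\big].
\]
Then $E^0e^{N\mathcal I}\le1$. With $n=\lceil\log N\rceil$, consider the step functions supported in $[0,n^3]$, with mesh $1/n$
and with values in $n^{-1}\mathbf Z\cap[-n,n]$. There are fewer than $\exp(N^{1/3})$ of them. Call a tame path from $x\in B_k$ to
$B_l$ {\it good} if
\begin{equation}
\label{good}
N\mathcal I(\theta,\omega)\le-\log h_l^0(x)+\sqrt N
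\end{equation}
for all these $\theta$. By Chebyshev's inequality and \eqref{tame}, $P^0_x(\omega\mbox{ is good}\,|\,A_l)\to1$ uniformly in $x$.

Take any sequence of good paths $\omega_N$, starting from points $x_N$. We pass to subsequences freely, and assume that
$-N^{-1}\log h_l^0(x_N)\to V$. By \eqref{ldlower}, $V\le V_{kl}$.

Let $t_N$ be the left ends of blocks whose radii $\rho_n$ stay away from zero. Consecutive radii differ by a factor of at
most $2$, and $X_0,X_\zeta\in B$. Hence $t_N\to\infty$ and $\zeta-t_N\to\infty$. Shift time by $t_N$. By Helly's theorem the
increments of $\Phi$, and with them $X$, converge pointwise on $\R$. A continuous $\theta$ with compact support can be
approximated uniformly by shifts of our step functions. So \eqref{good} shows that the limit satisfies
\[
\sup_\theta\sum_a\int\big[\theta_a\,d\Phi_a-\beta_a(x)(e^{\theta_a}-1)\,dt\big]\le V.
\]
By the variational formula for relative entropy, $d\Phi=j\,dt$, and the supremum is the action of $\gamma=(x,j)$. The limit
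is continuous, so the convergence is locally uniform. For several sequences $t_N$ that drift apart we can add their test
functions. Hence the {\it sum} of the actions of their limits is at most $V$. By (T1) and \eqref{sum}, each limit has
$\int d(x)\,dt\le C$ and tends to rest points at $\pm\infty$.

The number of blocks with $\rho_n>\de_0$ is positive and bounded. Along a subsequence they form a fixed number of clusters
of bounded diameter that drift apart. Let $\gamma^1,\dots,\gamma^m$ be the corresponding limits. In each gap between
clusters, and before the first and after the last, the path stays in one ball $B(z,2\de_0)$. So the ends of the $\gamma^r$
match and lead from $z_k$ to $z_l$. By \eqref{join}, any such chain of trajectories has total action at least $V_{kl}$.
Therefore $\sum_rI(\gamma^r)=V=V_{kl}$. In particular,
\begin{equation}
\label{ld}
h_l^0(x)=e^{-N(V_{kl}+o(1))}\quad\mbox{uniformly in }x\in B_k.
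\end{equation}

On a block of limiting radius $\rho$, the action of $\gamma^r$ is at most $C\rho^2$. For $\rho\le\de_0$ this holds because
\eqref{join} would otherwise give a cheaper chain, and for $\rho>\de_0$ it is trivial. Since
$|j-\beta|\le C(\HH+\sqrt\HH)$, the integral of $|j-\beta|$ over the block is at most $C\rho$. By \eqref{sum},
\begin{equation}
\label{unif}
m\le C,\qquad \int\big(d(x)+|j-\beta(x)|\big)dt\le C\quad\mbox{for each }\gamma^r.
\end{equation}
Thus $(\gamma^1,\dots,\gamma^m)$ is an optimal route.

Finally, for every $\de>0$ all blocks with $\rho_n>\de$ stay within a bounded distance of the clusters. Otherwise they would
produce one more limit. It would be nonconstant, would tend to the same rest point at both ends, and would have zero
action. It would thus be a homoclinic orbit of \eqref{kin}, contrary to (G).

\medskip
{\bf Step 7. The limit of the density.} Along the subsequence of Step 6, for any $v_N\to v$ in $U$ and any $i_N$,
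\begin{equation}
\label{Flim}
F_N(v_N;\omega_N,i_N)\to\prod_{r=1}^mZ(v;\gamma^r).
\end{equation}
To see this, fix $\de$ and take windows of a large fixed length around the clusters, containing all blocks with
$\rho_n>\de$. By \eqref{sum}, \eqref{moment} and the Cauchy--Schwarz inequality, dropping the other blocks from \eqref{girs}
changes $F_N$ by at most $C\sqrt\de+o(1)$.

Given $\omega_N$, the chain $\xi$ satisfies the Doeblin condition uniformly. Near the $r$th cluster its rates converge
locally uniformly to those in the definition of $Z(v;\gamma^r)$. The windows drift away from each other and from time $0$.
So the restrictions of $\xi$ to them converge in total variation to independent chains with the laws used in \eqref{FK}.
On a window the integral in \eqref{girs} is bounded, and for each fixed path of $\xi$ it tends to $\int\psi_{\xi_t}(t)\,dt$.
Letting the length of the windows tend to infinity, and then $\de$ to zero, proves \eqref{Flim}.

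Thus, for any good paths $\omega_N$, the functions $F_N(\cdot\,;\omega_N,i)$ have a subsequence converging uniformly on $U$, to
a limit independent of $i$. Let $\ZZ_{kl}^*$ be the set of all these limits. A diagonal argument shows that it is compact,
and that the distance from $F_N$ to it tends to zero uniformly over good paths. Its closed convex hull is then also
compact.

\medskip
{\bf Step 8. Conclusion.} The chain $Y$ observed at the rings of the clock at which $X\in B$ has the stationary law
$\pi(\cdot|B)$. So the vector $(\pi(B_k))$ is invariant for the stochastic matrix
\[
\kappa_{kl}=\sum_y\pi(y|B_k)h_l(y).
\]
By the Markov chain tree formula \cite[Ch.~6, Lemma 3.1]{FW}, $\pi(B_k)$ is proportional to the sum of
$\prod_{(l\to m)\in\mathcal T}\kappa_{lm}$ over the trees $\mathcal T$ directed towards $k$. Put
\[
\kappa_k^N=\sum_{\mathcal T}\prod_{(l\to m)\in\mathcal T}\kappa^0_{lm},\qquad
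Z_k^N(v)=\frac1{\kappa_k^N}\sum_{\mathcal T}\prod_{(l\to m)\in\mathcal T}\kappa^1_{lm}.
\]
The asymptotics of $\kappa_k^N$ follows from \eqref{ld}. By \eqref{hratio} and \eqref{well}, the ratios
$\kappa^1_{lm}/\kappa^0_{lm}$ lie between two positive constants. Together with \eqref{well} this proves (i).

For $v\in U$, the same formulas and Step 7 show that $\kappa^1_{lm}/\kappa^0_{lm}$ is, up to a uniform $o(1)$, an average of the
functions $F_N$ over good paths. The averaging measure is proportional to $\pi^0(x|B_l)P_x^0(d\omega)$ and does not depend on
$v$. Hence the distance from this ratio to the convex hull of $\ZZ^*_{lm}$ tends to zero. By \eqref{ld}, the trees that are not
minimal in \eqref{W} contribute $o(1)$ to $Z_k^N$. A product of convex combinations is a convex combination of products, so
(ii) follows. Note that only routes satisfying \eqref{unif} are needed to represent the limits. \qed

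\section{Proof of Theorem \ref{th2}}

Let $\gamma=(x,j)$ be a passage of an optimal route satisfying \eqref{unif}, and put
\[
\eta(\gamma)=\int\sum_a\big(j_a-\beta_a(x)\big)\nabla_u\log q_a(x,u)\,dt.
\]
We first show that, uniformly over such passages,
\begin{equation}
\label{expand}
\log Z(v;\gamma)=-I(\gamma)+\eta(\gamma)\cdot(v-u)+O(|v-u|^2).
\end{equation}

Write $Z(v)=Z(v;\gamma)$, $Q^v=Q(x(t),v)$ and $q_a=q_a(x(t),u)$. With $E^v$ the expectation in \eqref{FK}, put
\[
\alpha^v_i(t)=E^v\Big[\1_{\xi_t=i}\exp\int_{-\infty}^t\psi_{\xi_s}ds\Big],\qquad
\varphi_i(t)=E^u\Big[\exp\int_t^\infty\psi_{\xi_s}ds\,\Big|\,\xi_t=i\Big].
\]
These functions lie between positive constants. With $\psi$ regarded as a diagonal matrix, they solve
$\dot\alpha^v=\alpha^v(Q^v+\psi)$ and $-\dot\varphi=(Q^u+\psi)\varphi$. Duhamel's formula and the Doeblin condition give
\[
\max_{i,i'}|\varphi_i(t)-\varphi_{i'}(t)|\le C\int_t^\infty e^{-c(s-t)}|\psi(s)|\,ds,
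\]
which is integrable in $t$. Also $\varphi(+\infty)=\1$ and $\varphi(-\infty)=Z(u)\1$. Differentiating $\alpha^v\varphi$ gives
\[
Z(v)-Z(u)=\int\alpha^v(Q^v-Q^u)\varphi\,dt.
\]
The same computation on $(-\infty,t]$, with terminal value $e_i$ for the backward equation, gives
$|\alpha^v-\alpha^u|\le C|v-u|$. Now put
\[
x'_i=\frac{\alpha^u_i\varphi_i}{Z(u)},\qquad \tilde q_a=q_a\frac{\varphi_{a^+}}{\varphi_{a^-}},\qquad j'_a=x'_{a^-}\tilde q_a.
\]
Then $\gamma'=(x',j')$ is a trajectory, and
\begin{equation}
\label{duh}
\frac{Z(v)}{Z(u)}=1+(v-u)\cdot\int\sum_a(j'_a-x'_{a^-}q_a)\nabla_u\log q_a\,dt+O(|v-u|^2).
\end{equation}
So \eqref{expand} will follow once we show that $\gamma'=\gamma$ and $Z(u)=e^{-I(\gamma)}$.

Both $x$ and $x'$ solve the linear equation $\dot y=yQ^u$ up to an integrable term. By the Doeblin condition, $x'-x$ is
integrable and vanishes at $\pm\infty$. So $\gamma_\ep=(1-\ep)\gamma+\ep\gamma'$ has the same ends as $\gamma$, and optimality gives
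$I(\gamma_\ep)\ge I(\gamma)$. For a trajectory $(y,\iota)$ consider the action with the rates frozen along $x$,
\[
\mathcal L(y,\iota)=\int\sum_a\HH(\iota_a\,|\,y_{a^-}q_a)\,dt.
\]
It is convex, and $\mathcal L(\gamma)=I(\gamma)$. We have
\[
\log\frac{q_a(x+\ep(x'-x),u)}{q_a}=\ep\sum_ix_i'g_a(x,i)+O(\ep^2|x'-x|^2).
\]
Since $j_a-x_{a^-}q_a$ and $j_a'-x'_{a^-}q_a$ are integrable, this gives
$I(\gamma_\ep)=\mathcal L(\gamma_\ep)-\ep\int\psi\cdot x'\,dt+O(\ep^2)$. Using convexity and letting $\ep\downarrow0$, we get
\begin{equation}
\label{var}
\mathcal L(\gamma')-\int\psi\cdot x'\,dt\ge I(\gamma).
\end{equation}
On the other hand, let $(y,\iota)$ be $\gamma$ or $\gamma'$. Integrating the derivative of $\sum_iy_i\log\varphi_i$ over $\R$ gives
\[
\mathcal L(y,\iota)-\int\psi\cdot y\,dt=-\log Z(u)+\int\sum_a\HH(\iota_a\,|\,y_{a^-}\tilde q_a)\,dt.
\]
For $\gamma'$ the last integral vanishes. For $\gamma$ the left side is $I(\gamma)$, because $\psi\cdot x=0$. Comparison with
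\eqref{var} shows that the last integral vanishes for $\gamma$ as well. Hence $I(\gamma)=-\log Z(u)$ and
$j_a=x_{a^-}\tilde q_a$. Thus $x$ and $x'$ solve the same forward equation on $\R$, and they coincide by the Doeblin
condition. With \eqref{duh}, this proves \eqref{expand}.

Sum \eqref{expand} over the passages that define an element of $\ZZ_k$. Their actions add up to $W_k(u)$, so the value of
this element at $u$ is $e^{-W_k(u)}$. This gives the first assertion.

Now let $|u'-u|=\ep$ be small. By \eqref{unif}, each passage can be cut at a negative and a positive time, with moduli in
$[\ep^{-2/3},2\ep^{-2/3}]$, at which $d(x)\le C\ep^{2/3}$. By \eqref{join}, the cut ends can be joined to the rest points of $u'$
with action $O(\ep^{4/3})$. Under $u'$ the middle part has action at most
\[
I(\gamma)-\eta(\gamma)\cdot(u'-u)+o(\ep)+O(\ep^2\ep^{-2/3}).
\]
Using the same tree for $u'$, we find
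\[
W_k(u')\le W_k(u)-\sum_\gamma\eta(\gamma)\cdot(u'-u)+o(\ep).
\]
If $u$ is interior and $W_k$ is differentiable there, it follows that $\sum_\gamma\eta(\gamma)=-\nabla W_k(u)$. So all the elements
of $\ZZ_k$ in question equal
\[
e^{-W_k(u)}\big(1-\nabla W_k(u)\cdot(v-u)\big)+O(|v-u|^2),
\]
with a uniform remainder. This expansion passes to convex combinations and to their limits. \qed

\section{Proof of Theorem \ref{th3}}

Let $u_N\to u$. We first show that, uniformly in $v\in U$,
\begin{equation}
\label{avg}
J_N(v,u_N)=\sum_k\Pi_k^N(v)\mu(z_k,v)+o(1),
\end{equation}
and that, uniformly over informed strategies,
\begin{equation}
\label{avg2}
J_N(v,u_N)\le\sum_k\Pi_k^N(v)\mu^*(z_k)+o(1).
\end{equation}
Let $\chi_k$ be smooth, equal to $1$ near $z_k$ and to $0$ near the other phases. For $\phi\in\R^S$, the function
$L[\chi_k(X)\phi_\xi]$ has stationary mean zero. The part of it that comes from the crowd is bounded and vanishes on $B$, and
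$\pi^1(B)\to1$. So the stationary mean of $\1_{B_k}(X)(Q(z_k,v)\phi)_\xi$ tends to zero. Taking for $\phi$ a solution of the Poisson
equation $w(z_k,v)+Q(z_k,v)\phi=\mu(z_k,v)\1$ gives \eqref{avg}. Taking a solution of the stationary HJB equation
\[
\max_{v_i}\big[w_i(z_k,v)+(Q(z_k,v)\phi)_i\big]=\mu^*(z_k),\qquad i\in S,
\]
gives \eqref{avg2}.

(i) By Theorem \ref{th1}(i), $\Pi_k^N(v)\to1$ uniformly over informed strategies. The claims follow from \eqref{avg} and
\eqref{avg2}.

(ii) By Theorem \ref{th1}(i), $p$ is a probability vector on $K(u)$. Pass to a subsequence along which all $Z_k^N$ converge.
By Theorem \ref{th2}, the values $Z_k(u)$, $k\in K(u)$, are equal. Comparing \eqref{weights} at $v$ and at $u_N$, and using
\eqref{avg}, we get
\begin{equation}
\label{Jlim}
J_N(v,u_N)\to J(v)=\frac{\sum_kp_kZ_k(v)\mu(z_k,v)}{\sum_kp_kZ_k(v)}\quad\mbox{uniformly on }U.
\end{equation}
Since $J(u)=\bar\mu$, the largest gain from a deviation tends to zero along this subsequence if and only if \eqref{cons}
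holds. At an interior point this implies $\nabla J(u)=0$, which is \eqref{foc} by Theorem \ref{th2}.

(iii) The derivation of \eqref{Jlim} did not use the equilibrium property, and now the $Z_k^N$, $k\in K(u)$, converge along the
whole sequence. So it suffices to find any $u_N\to u$ with $\Pi_k^N(u_N)\to p_k$.

Fix $k_0\in K(u)$. Let $f_N(u')$ be the vector with components $N^{-1}\log(\Pi_k^N/\Pi_{k_0}^N)$, $k\in K(u)\setminus\{k_0\}$, computed
when all agents use $u'$. It is continuous in $u'$. Theorem \ref{th1} applies to every convergent sequence of controls near
$u$, with the same sets $O_k$. Hence $f_N$ converges uniformly near $u$ to $f=(W_{k_0}-W_k)_k$.

We have $f(u)=0$, and by affine independence the derivative of $f$ at $u$ has a right inverse $A$. For small $\ep$ and large
$N$, $|f_N(u+Ay)-y|\le\ep/2$ on the ball $|y|\le\ep$. By Brouwer's theorem, $f_N(u+Ay)$ takes on this ball every value of
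modulus at most $\ep/2$. If all $p_k$, $k\in K(u)$, are positive, then for large $N$ it takes the value
$(N^{-1}\log(p_k/p_{k_0}))_k$. Letting $\ep\to0$ slowly gives $u_N\to u$ with the required ratios, and the weights outside $K(u)$
vanish by Theorem \ref{th1}. For general $p$, replace $p_k$ by $p_k+1/N$ in this argument. \qed

\section{Proof of Theorem \ref{th4}}

Let the crowd use the corrupt or the honest control, and let agent $0$ use any informed strategy. From any initial
state, the time averages of the law of $(X,\xi)$ converge to a stationary law $\pi_N$. By the law of large numbers on bounded
time intervals, every limit of the $X$-marginals of $\pi_N$ is invariant under the kinetic equation
\[
\begin{aligned}
&\dot x_H=r(1-x_H-x_C)-\la u_Hx_H+\la u_Cx_C-q_{inf}x_Hx_C,\\
&\dot x_C=\la u_Hx_H-\la u_Cx_C+(q_{inf}-q_{soc})x_Hx_C-bx_C.
\end{aligned}
\]
A nonconstant periodic orbit would lie in the convex region $x_H,x_C>0$. There the vector field divided by $x_Hx_C$ has
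divergence
\[
-\frac{r(1-x_C)+\la u_Cx_C}{x_H^2x_C}-\frac{\la u_H}{x_C^2}<0,
\]
so Dulac's criterion excludes such orbits. By the Poincar\'e recurrence theorem and the Poincar\'e--Bendixson theory,
every limit law is carried by the rest points. The proofs of \eqref{avg} and \eqref{avg2} now apply, with all rest points in
place of the phases. The Poisson equation is solvable because $H$ is accessible from every state under every control.

(i) The only rest point is $x^*$. So the payoff of a conforming agent tends to that of the corrupt control at $x^*$, and
her best payoff tends to $\mu^*(x^*)$. Under the corrupt control both $H$ and $C$ have positive probability. Hence the two
limits agree if and only if this control attains the maximum in the HJB equation. By \eqref{KMHJB} this means
$x_H^*\le\bar x$.

(ii) If all agents use the honest control, the all-honest configuration is absorbing and accessible from everywhere. So
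each agent gets $w_H$. If $\bar x\le\hat x_H$, then \eqref{KMHJB} gives $\mu^*\le w_H$ at every rest point, and by \eqref{avg2} no
deviation gains more than $o(1)$.

It remains to prove that the limit law is the point mass at $\hat x$ when agent $0$ uses the corrupt control. Indeed, if
$\bar x>\hat x_H$, her payoff then tends to $\mu^*(\hat x)>w_H$. We may assume that $q_{inf}>q_{soc}+b+\la$, since otherwise $e_H$ is
the only rest point.

Let $n=NX_C$ be the number of corrupt agents in the crowd. It increases and decreases by one at the rates
\[
q_{inf}\big(X_H+O(1/N)\big)(n+\1_{\xi=C})\quad\mbox{and}\quad\big(\la+b+q_{soc}X_H+O(1/N)\big)n.
\]
Pass to a subsequence along which the law of $X$ converges and all the limits $\nu_m^i=\lim\pi_N(n=m,\xi=i)$ exist. Put
$\nu_m=\sum_i\nu_m^i$. As $x_C^{**}>0$, the mass of each event $\{n=m\}$ concentrates at $X=e_H$. The balance of jumps between the
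levels $m$ and $m+1$ therefore gives
\[
q_{inf}(m\nu_m+\nu_m^C)=(\la+b+q_{soc})(m+1)\nu_{m+1}.
\]
If $\nu_m>0$ for some $m\ge1$, then $m\nu_m$ grows geometrically from there on, which is impossible. So $\nu_m=0$ for $m\ge1$,
and $\nu_0^C=0$.

The set $\{n=0,\xi=C\}$ is left at a bounded rate and is entered from $\{n=0,\xi=H\}$ at rate $\la$. Hence $\nu_0^H=0$. In the same
way, using the rate $r$, we get $\nu_0^R=0$. Thus $n\to\infty$ in probability. Now
\[
L\log(1+n)=(q_{inf}-q_{soc})X_H-b-\la+O\Big(\frac1{1+n}\Big),
\]
and the left side has stationary mean zero. So $(q_{inf}-q_{soc})x_H-b-\la$ has mean zero under the limit law. This function
vanishes at $x^{**}$ and is positive at $e_H$. Hence the limit law has no mass at $e_H$. \qed

\end{document}
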